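# Model averaging for bounded quantile regression models: fast rates at almost every level without density conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quantile prediction when the model may be misspecified and nothing is known about the distribution of the data. At a prescribed level, the worst-case regret in check loss is then of order at least $n^{-1/2}$. We show that few levels can be this hard at once. We construct a model averaging estimator, with covariate-dependent weights chosen by leave-more-out validation, for any compact class of uniformly bounded prediction functions. For every distribution, the expected positive part of its regret, integrated over levels, is bounded up to logarithmic factors by the local Rademacher rate of the convex hull of the class. Gains at one level are thus never credited against losses at another. For a bounded $d$-dimensional linear class the bound is $O(d\log^4 n/n)$, which is minimax up to logarithms. For such a class, the levels with expected positive regret above $n^{-\gamma}$ infinitely often have Hausdorff dimension at most $2\gamma-1$ for $1/2<\gamma<1$, and no estimator can improve this bound. For bounded varying coefficient models of smoothness $r$ with a fixed number of covariates, we obtain $n^{-2r/(2r+1)}$ up to logarithms at almost every level.

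**Keywords** Model averaging · Quantile regression · Misspecification · Oracle inequality · Varying coefficient

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) is often chosen because it asks little of the response distribution. Its theory asks more. The check loss is piecewise linear, so rates faster than $n^{-1/2}$ are derived from curvature of the expected loss. This curvature is usually supplied by a lower bound on the conditional density, or by a related margin condition (Steinwart and Christmann 2011). Under misspecification, curvature is needed near the best approximation in the model, which may pass through regions where the response has little mass.

The issue is central to model averaging, where all candidates are expected to be wrong. Shan and Yang (2009) combined quantile estimators with a remainder of order $n^{-1/2}$. Lu and Su (2015) studied jackknife weights. Zhan et al. (2023) averaged semiparametric models with one varying coefficient each, a design used for mean regression by Li et al. (2018), and chose weights by leave-more-out cross-validation. With a density bounded away from zero, they showed that the ratio of their prediction error to that of the best weights tends to one, uniformly over a compact set of levels. This ratio includes the irreducible error and gives no rate. Gu et al. (2025) removed that term, under conditions that make approximation error dominate estimation error.

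Other work considers many levels together. The integrated check loss is proportional to the continuous ranked probability score, for which fast aggregation is possible against one expert used at all levels (V'yugin and Trunov 2019). Dombry and Zaoui (2024) gave $n^{-1/2}$ bounds for fitting and aggregation under this score. Berrisch and Ziel (2023) let the weights depend on the level, and their fast rate assumes a density bounded below. Kim et al. (2026) control many proper losses simultaneously at the square-root rate. A bound on an integrated score says little about any particular quantile, because gains at some levels can hide losses at others.

In this paper, we ask whether one can nearly match the best member of a misspecified model, at a fast rate and level by level, with no condition on the distribution. At a prescribed level $\tau$ one cannot: a binary response with $P(Y=0)=\tau\pm cn^{-1/2}$ forces regret of order $n^{-1/2}$. Our main result is that, for compact classes of bounded functions, this obstruction affects few levels. For a bounded $d$-dimensional linear class, the *sum* of the expected positive regrets over any collection of levels spaced about $(d/n)^{1/2}$ apart is at most about $(d/n)^{1/2}$. Up to logarithms, all these levels together cost what one hard level can cost. For each distribution, the regret is then $n^{-1+o(1)}$ at almost every level.

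The proof rests on an exclusion principle. A level is hard only when two different fits are nearly tied and no candidate between them does better. The bands between such fits cannot overlap much at two different levels. To use this fact, the estimator has to leave the model, and we prove that this is necessary.

Leaving a model to gain speed is a known idea. It appears in the star algorithm of Audibert (2007) and in logistic regression (Foster et al. 2018), where the loss itself is curved. Bousquet and Zhivotovskiy (2021) obtained fast classification rates by abstaining where two near-minimizers disagree. Rearrangement exploits relations between levels (Chernozhukov et al. 2010) and lowers the summed check loss (Fakoor et al. 2023). To our knowledge, the exclusion principle and the level-by-level rates are new.

Section 2 describes the estimator and states the main theorems. Section 3 gives lower bounds, and Section 4 treats varying coefficient models. Section 5 discusses limitations. All proofs are in the Appendix.

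## 2 Methodology

Let $(X,Y)$ have distribution $P$, where $X$ takes values in any measurable space and $Y$ is real. With $\rho_\tau(u)=u\{\tau-I(u\le0)\}$, define

$$\ell_\tau(q,y)=\rho_\tau(y-q)-\rho_\tau(y)=\int_0^q\{I(y\le z)-\tau\}\,dz. \tag{1}$$

The quantile prediction error of a function $f$ is $R_\tau(f)=P\ell_\tau(f(X),Y)$. The centering in (1) removes the need for moments of $Y$. For a model $\mathcal F$ and an estimator $\widehat Q$ based on $n$ observations, put

$$\Psi_n(\tau)=E\Big[R_\tau(\widehat Q_\tau)-\min_{f\in\mathcal F}R_\tau(f)\Big]_+ .$$

The positive part is inside the expectation. Negative regret for other samples, or at other levels, therefore earns no credit. Throughout, $C$ and $c$ are positive universal constants, and $\|\cdot\|$ is the $L_2(P)$ norm.

### 2.1 Candidate models and estimation

Set $K=\lceil16\log n\rceil+1$ and $m=\lfloor n/(2K)\rfloor$, and assume $n\ge 2K$ and $n\geq 2$. Let $\tau_l=(l-1/2)/n$ for $l=1,\dots,n$.

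Step 1: Divide the data into $K$ training blocks of size $m$ and a validation set containing the remaining observations.

Step 2: For each level $\tau_l$ and block $j$, let $\widehat f_{l,j}$ minimize the check loss over $\mathcal F$ on that block. Ties may be broken by any measurable rule that uses only that block.

Step 3: Call $(a,b)=(\min(\widehat f_{l,j},\widehat f_{l,k}),\max(\widehat f_{l,j},\widehat f_{l,k}))$, $j<k$, a *band* at level $\tau_l$. Let $\mathcal E$ contain the lower and upper boundaries of all bands at all levels. The candidate set $\mathcal C_l$ consists of the functions

$$\operatorname{med}(a,b,e)\qquad\text{and}\qquad a+b-\operatorname{med}(a,b,e), \tag{2}$$

where $(a,b)$ is a band at level $\tau_l$, $e\in\mathcal E$, and med is the pointwise median.

***Remark 1*** Each candidate has the form $w(x)\widehat f_{l,j}(x)+\{1-w(x)\}\widehat f_{l,k}(x)$ with $0\le w(x)\le1$. It is a weighted average of two fits at the target level. Fits at other levels serve only to propose weight functions. There are at most $nK^4$ candidates at each level.

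### 2.2 Weight choice criterion

Step 4: Let $\widehat g_l$ minimize the check loss at level $\tau_l$ over $\mathcal C_l$ on the validation set.

Step 5: Report $\widehat Q_\tau=\widehat g_l$ for $(l-1)/n<\tau\le l/n$.

Let $\mathcal H$ be the closed convex hull of $\mathcal F-\mathcal F$ in the supremum norm, and let $\sigma_1,\sigma_2,\dots$ be independent random signs. We make two assumptions.

(A1) The observations are i.i.d. The class $\mathcal F$ is compact in the supremum norm and consists of measurable functions with values in $[0,1]$.

(A2) The number $\epsilon\in[1/m,1]$ satisfies

$$E\sup_{\Delta\in\mathcal H,\ \|\Delta\|^2\le\epsilon}\ \frac1m\sum_{i=1}^m\sigma_i\Delta(X_i)\le\epsilon .$$

Compactness ensures that measurable minimizers exist. Any other bounded range can be rescaled to $[0,1]$, and the response itself need not be bounded. Assumption (A2) always holds with $\epsilon=1$, and the procedure does not use $\epsilon$. The smallest admissible value is the local Rademacher fixed point, which gives the standard risk bound for bounded least squares over a convex class (Bartlett et al. 2005).

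**Theorem 1** *Suppose* (A1) *and* (A2) *hold. For every set $\Lambda\subset(0,1)$ whose distinct elements differ by at least $\sqrt\epsilon$,*

$$\sum_{\tau\in\Lambda}\Psi_n(\tau)\le C\sqrt\epsilon\,\log^3n. \tag{3}$$

*Consequently,*

$$\int_0^1\Psi_n(\tau)\,d\tau\le C\epsilon\log^3n. \tag{4}$$

*If $\mathcal F$ lies in a linear space of dimension $d$, then $\epsilon=\min(1,d/m)$ is admissible for every $P$, and the right side of* (4) *is at most $Cd\log^4n/n$.*

***Remark 2*** Taking a single level in (3) gives a bound of order $\sqrt\epsilon\log^3 n$ at every level. By (4), the levels with $\Psi_n(\tau)>t$ have Lebesgue measure at most $C\epsilon\log^3n/t$. The bound (4) also controls the regret under every weighting of levels with values in $[0,1]$, even one chosen after seeing the data. By convexity, averaging the estimator over random partitions, as Zhan et al. (2023) do with their weights, preserves (3) and (4).

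The next result fixes the distribution and the level and lets $n$ grow. For $\gamma>0$, define

$$\mathcal B_\gamma=\{\tau\in(0,1):\Psi_n(\tau)>n^{-\gamma}\text{ for infinitely many }n\}.$$

**Theorem 2** *Suppose* (A1) *holds, and* (A2) *holds for every $m$ with $\epsilon=\min(1,Am^{-\kappa})$, where $A\ge1$ and $0<\kappa\le1$. Apply Steps* 1–5 *to the first $2^{\lfloor\log_2n\rfloor}$ observations. Then*

$$\Psi_n(\tau)=o(n^{-\kappa}\log^6n)\quad\text{for almost every }\tau\in(0,1).$$

*For $\kappa/2<\gamma<\kappa$, the Hausdorff dimension of $\mathcal B_\gamma$ is at most $2\gamma/\kappa-1$.*

For a bounded finite-dimensional linear class, Theorem 2 applies with $\kappa=1$ to every distribution.

## 3 Lower bounds

In this section, $\Psi_n$ and $\mathcal B_\gamma$ refer to arbitrary estimators, jointly measurable in the data, the covariate and the level.

**Theorem 3** (a) *Let $d\le n$, and let $\mathcal F$ consist of the $[0,1]$-valued functions that are constant on each of $d$ equal subintervals of $[0,1]$. For every estimator, there is a distribution with $\int_0^1\Psi_n(\tau)\,d\tau\ge cd/n$.*

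(b) *Let $\mathcal F$ be a class of functions $\alpha_1(u)+\alpha_2(u)x$ that take values in $[0,1]$ for $|x|\le1$, and suppose it contains $(1+x)/2$ and $(1-x)/2$. For every estimator with $\widehat Q_\tau\in\mathcal F$ at all levels, there is a distribution with $\int_0^1\Psi_n(\tau)\,d\tau\ge cn^{-1/2}$.*

Part (a) shows that (4) is minimax for linear classes, up to logarithms. Part (b) applies to constrained quantile regression. When $\mathcal F$ is convex, it also applies to any average of fits from $\mathcal F$ whose weights do not depend on the covariates. This covers jackknife, leave-more-out and exponential weights. None of these rules can attain (4) for the class of bounded lines.

**Theorem 4** *Suppose there are no covariates and $\mathcal F=[0,1]$. For every sequence of estimators and every $\gamma\in(1/2,1)$, there is a distribution on $[0,1]$ for which $\mathcal B_\gamma$ has Hausdorff dimension at least $2\gamma-1$.*

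Thus the exceptional levels cannot be removed, and the dimension bound in Theorem 2 is exact for $\kappa=1$.

## 4 Analysis of varying coefficient models

Let the covariates be $U\in[0,1]$ and $\mathbf X\in\{1\}\times[-1,1]^{p-1}$, and fix an integer $r\ge1$. Let $\mathcal V$ consist of the $[0,1]$-valued functions

$$f(\mathbf x,u)=\sum_{j=1}^p\alpha_j(u)x_j,\qquad\sum_{j=1}^p\|\alpha_j^{(r)}\|_\infty\le1,$$

where each $\alpha_j^{(r-1)}$ is Lipschitz. This class is convex and compact. It contains every $[0,1]$-valued sub-model of Zhan et al. (2023) whose one varying coefficient satisfies $\|\alpha_j^{(r)}\|_\infty\le1$, and every weighted average of such sub-models. The benchmark therefore optimizes both coefficients and weights, separately at each level.

**Theorem 5** *Let $\mathcal F=\mathcal V$. For i.i.d. data from any distribution, the estimator of Section 2 satisfies*

$$\int_0^1\Psi_n(\tau)\,d\tau\le C_r(p/n)^{2r/(2r+1)}\log^4n,$$

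*and for fixed $p$, Theorem 2 applies with $\kappa=2r/(2r+1)$. For every estimator, there is a distribution for which the integral is at least $c_rn^{-2r/(2r+1)}$. The constants depend only on $r$.*

For fixed $p$, this is the classical rate of Stone (1982), up to logarithms. It requires neither a correct model nor a density for $Y$ or $U$.

The procedure also accepts arbitrary fitted candidates, such as local linear fits truncated to $[0,1]$. Their dependence on the level is then unrestricted, and we obtain a slower rate.

**Theorem 6** *Let $\widehat Q^{(1)}_\tau,\dots,\widehat Q^{(p)}_\tau$ take values in $[0,1]$ and be computed independently of the $n$ i.i.d. observations. In Step* 2, *replace $\mathcal F$ at level $\tau_l$ by the convex hull $\mathcal F_l$ of these $p$ functions at that level. For every distribution,*

$$\frac1n\sum_{l=1}^nE\Big[R_{\tau_l}(\widehat g_l)-\min_{f\in\mathcal F_l}R_{\tau_l}(f)\Big]_+\le C(p/n)^{2/3}\log^{7/3}n .$$

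## 5 Concluding remarks

For bounded classes, the slow rate of quantile prediction can be confined to a small set of levels, whatever the distribution and however wrong the model. The estimator uses only quantile regression fits and one validation step.

The exceptional set depends on the unknown distribution, so the theory does not certify a fast rate at one named level. We have not determined whether the logarithmic factors are necessary, or the optimal dependence on $p$ in Theorems 5 and 6. The proofs use boundedness of the predictions. The reported quantile curves may cross, and we do not claim that sorting preserves the level-by-level bounds. The constants are conservative, and we have not studied numerical performance.

## Appendix

### A.1. Proof of Theorem 1

By (1), $\ell_\tau(q,y)$ is convex and 1-Lipschitz in $q$. When the level is clear, we write $\ell_f$ for $\ell_\tau(f(X),Y)$. We first prove the exclusion principle.

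**Lemma 1** *Let $t_1,\dots,t_J$, $J\le n$, be levels at least $h$ apart, and let $a_i\le b_i$ be $[0,1]$-valued functions. Put $M_i=\{R_{t_i}(a_i)+R_{t_i}(b_i)\}/2$. Suppose $R_{t_i}(g)\ge M_i-\Gamma_i$ for every $g$ of the form* (2) *with $(a,b)=(a_i,b_i)$ and $e\in\{a_k,b_k:k\le J\}$. Define*

$$N(x,z)=\sum_{i=1}^JI\{a_i(x)\le z<b_i(x)\},\qquad\|N\|^2=P\int_0^1N(X,z)^2dz .$$

*Then*

$$\|N\|^2\le\|N\|+8h^{-1}(1+\log n)\sum_{i=1}^J\Gamma_i .$$

*Proof.* If $a_i\le g\le b_i$, convexity gives $R_{t_i}(g)+R_{t_i}(a_i+b_i-g)\le2M_i$. The functions in (2) are closed under this reflection. Hence each of them satisfies $|R_{t_i}(g)-M_i|\le\Gamma_i$, and in particular $\Gamma_i\ge0$.

Let $O_{ik}(x)=[a_i(x),b_i(x))\cap[a_k(x),b_k(x))$, and write $|O_{ik}|$ for its length. This interval runs from $\operatorname{med}(a_i,b_i,a_k)$ to $\operatorname{med}(a_i,b_i,b_k)$, and these endpoints coincide when it is empty. By (1),

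$$\Big|P\int_{O_{ik}(X)}\{I(Y\le z)-t_i\}\,dz\Big|\le2\Gamma_i .$$

The same inequality holds with $i$ and $k$ exchanged. The terms involving $Y$ cancel on subtraction, leaving

$$|t_i-t_k|\,P|O_{ik}|\le2(\Gamma_i+\Gamma_k). \tag{5}$$

Now $\|N\|^2=\sum_{i,k}P|O_{ik}|$. The diagonal terms sum to $P\int N\,dz\le\|N\|$. For the others, use (5) and $\sum_{k\ne i}|t_i-t_k|^{-1}\le2(1+\log n)/h$. □

**Lemma 2** *Let $S$ be a sum of independent centered variables bounded in absolute value by* 2, *and let $\varsigma^2=ES^2$. Then $\varsigma\le2E|S|+2$ and $\Pr(S\le4)\ge1/16$.*

*Proof.* If $\varsigma\le2$, the first claim is immediate and the second follows from Chebyshev's inequality. Otherwise $ES^4\le3\varsigma^4+4\varsigma^2\le4\varsigma^4$. Hölder's inequality gives $E|S|\ge\varsigma^3/(ES^4)^{1/2}\ge\varsigma/2$. Thus $E[-S]_+\ge\varsigma/4$, and the Cauchy–Schwarz inequality gives $\Pr(S<0)\ge1/16$. □

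The next lemma bounds sampling error by a weighted $L_1$ distance, with a weight that does not depend on the level. It uses three published results.

* *Talagrand's inequality* (Bousquet 2002). Let $W$ be the supremum of averages of $M$ i.i.d. terms over a separable class of centered functions bounded by 1, with variances at most $\epsilon$. With probability at least $1-e^{-t}$, $W\le2EW+(2\epsilon t/M)^{1/2}+Ct/M$.
* *Hypercontractivity* (O'Donnell 2014, Chapter 9). Let $q\ge2$ and $\lambda=(q-1)^{-1/2}$. Form $\tilde\sigma$ from a vector $\sigma$ of independent signs by keeping each coordinate with probability $\lambda$ and resampling it otherwise. Then the $L_q$ norm of $E\{g(\tilde\sigma)\mid\sigma\}$ is at most the $L_2$ norm of $g(\sigma)$.
* *Contraction with an offset* (Meir and Zhang 2003). For 1-Lipschitz functions $\phi_i$ and a bounded set of pairs $(t,u)\in\mathbb R^m\times\mathbb R$, we have $E\sup\{\sum_i\sigma_i\phi_i(t_i)+u\}\le E\sup\{\sum_i\sigma_it_i+u\}$. If $\phi_i(0)=0$, adjoining $(0,0)$ gives the same inequality for the positive parts of the suprema.

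**Lemma 3** *Assume* (A1) *and* (A2), *and let $P_m$ be the empirical measure of one block. There are a function $v\ge0$ and a number $s\ge0$, depending only on $P$, $\mathcal F$, $n$ and the covariates of the block, such that*

$$E\|v\|^2\le C\epsilon\log n,\qquad Es\le C\epsilon\log^{1/2}n,$$

$$m^{-1/2}\|\Delta\|\le C\{P(v|\Delta|)+\epsilon\}\quad\text{for all }\Delta\in\mathcal H, \tag{6}$$

*and, for every $\tau$ and every fixed $f_0\in\mathcal F$,*

$$E\Big[\sup_{f\in\mathcal F}\big\{(P-P_m)(\ell_f-\ell_{f_0})-P(v|f-f_0|)-s\big\}\Big]_+\le Cn^{-2}. \tag{7}$$

*Proof.* Add an independent copy of the block, giving covariates $X_1,\dots,X_{2m}$. Put $\nu_\sigma(\Delta)=(2m)^{-1}\sum_{i=1}^{2m}\sigma_i\Delta(X_i)$. The set $\mathcal H$ is compact, convex and symmetric, and its elements are bounded by 1.

Let $T_\sigma$ maximize $\nu_\sigma(\Delta)-\|\Delta\|^2/2$ over $\mathcal H$, and let $Z_\sigma\in[0,1]$ be the maximum. The maximizer is unique in $L_2(P)$. Its first-order condition is

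$$\nu_\sigma(\Delta)\le P(T_\sigma\Delta)+\nu_\sigma(T_\sigma)-\|T_\sigma\|^2,\qquad\Delta\in\mathcal H.$$

Taking $\Delta=0$ gives $\|T_\sigma\|^2\le\nu_\sigma(T_\sigma)$. Therefore

$$\|T_\sigma\|^2\le2Z_\sigma,\qquad\nu_\sigma(\Delta)\le P(T_\sigma\Delta)+Z_\sigma\quad(\Delta\in\mathcal H). \tag{8}$$

Let $W=\sup\{\nu_\sigma(\Delta):\Delta\in\mathcal H,\ \|\Delta\|^2\le\epsilon\}$. Splitting the sum into two halves, (A2) gives $EW\le\epsilon$. Since $\epsilon\ge1/m$, Talagrand's inequality yields $EW^4\le C\epsilon^4$. Scaling toward zero shows that $\nu_\sigma(\Delta)\le W\max(1,\|\Delta\|/\sqrt\epsilon)$. Hence $Z_\sigma\le W+W^2/(2\epsilon)$, and

$$EZ_\sigma^2\le C\epsilon^2. \tag{9}$$

Set $\bar v(x)=\{ET_\sigma(x)^2\}^{1/2}$, with expectation over signs and covariates. Then $\|\bar v\|^2\le C\epsilon$. By (8) and symmetry of $\mathcal H$, $E|\nu_\sigma(\Delta)|\le P(\bar v|\Delta|)+C\epsilon$. Applying Lemma 2 to $S=2m\nu_\sigma(\Delta)$ proves (6) for every $v\ge\bar v$.

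Now condition on the covariates and take $q=3\log n$. Since $E(\nu_{\tilde\sigma}\mid\sigma)=\lambda\nu_\sigma$, averaging (8) gives

$$\nu_\sigma(\Delta)\le P(\xi_\sigma\Delta)+\zeta_\sigma,\qquad\xi_\sigma=\lambda^{-1}E(T_{\tilde\sigma}\mid\sigma),\quad\zeta_\sigma=\lambda^{-1}E(Z_{\tilde\sigma}\mid\sigma).$$

Define

$$v^\circ(x)=e\sqrt q\,\{E_\sigma T_\sigma(x)^2\}^{1/2},\qquad s^\circ=e\sqrt q\,(E_\sigma Z_\sigma^2)^{1/2}.$$

Both are at most $e\sqrt q$ and are invariant under permutations of the $2m$ covariates. By hypercontractivity, the $L_q$ norms of $\xi_\sigma(x)$ and $\zeta_\sigma$ are at most $v^\circ(x)/e$ and $s^\circ/e$.

A variable $V$ with $L_q$ norm at most $u/e$ satisfies $E[|V|-u]_+\le ue^{-q}$. Put $\pi(\Delta)=P(v^\circ|\Delta|)+s^\circ$. Since $|\Delta|\le1$,

$$E_\sigma\Big[\sup_{\Delta\in\mathcal H}\{\nu_\sigma(\Delta)-\pi(\Delta)\}\Big]_+\le PE_\sigma[|\xi_\sigma|-v^\circ]_++E_\sigma[\zeta_\sigma-s^\circ]_+\le Cn^{-2}. \tag{10}$$

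Take $v=\bar v+4E(v^\circ\mid X_1,\dots,X_m)$ and $s=4E(s^\circ\mid X_1,\dots,X_m)$. Their moment bounds follow from (8) and (9).

Let $P_m'$ be the empirical measure of the added copy. By Jensen's inequality, the left side of (7) is at most

$$E\Big[\sup_f\{(P_m'-P_m)(\ell_f-\ell_{f_0})-4\pi(f-f_0)\}\Big]_+ .$$

The penalty is unchanged when an observation is exchanged with its copy. We may therefore insert random signs and split the sum between the two samples. Conditional contraction then bounds this expression by

$$2E\Big[\sup_f\Big\{\frac1m\sum_{i=1}^m\sigma_i(f-f_0)(X_i)-2\pi(f-f_0)\Big\}\Big]_+ .$$

The inner average is the conditional expectation of $2\nu_\sigma(f-f_0)$ over $\sigma_{m+1},\dots,\sigma_{2m}$. Jensen's inequality and (10) prove (7). □

We now prove Theorem 1. Apply Lemma 3 to each block, and let $v$ and $s$ denote the maxima over the $K$ blocks. Then

$$E\|v\|^2\le C\epsilon\log^2n,\qquad Es\le C\epsilon\log^{3/2}n. \tag{11}$$

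For each $l$, set

$$D_l=\max_{j<k}P\big(v|\widehat f_{l,j}-\widehat f_{l,k}|\big),$$

and let $(a_l,b_l)$ be the band of a maximizing pair. Define

$$M_l=\{R_{\tau_l}(a_l)+R_{\tau_l}(b_l)\}/2,\qquad\Gamma_l=M_l-\min_{g\in\mathcal C_l}R_{\tau_l}(g).$$

These quantities depend only on the training data and $P$.

*(i) Regret of the block fits.* Fix $l$ and omit it from the fits and the loss. Let $f^*$ minimize $R$ over $\mathcal F$, and let $P_{(j)}$ be the empirical measure of block $j$. For $j\ne k$, the fit $\widehat f_k$ is independent of block $j$. Applying (7) conditionally and summing the excess terms gives a variable $\eta_l\ge0$ with $E\eta_l\le CK^2/n^2\le C/n$ such that

$$(P-P_{(j)})(\ell_{\widehat f_j}-\ell_{\widehat f_k})\le D_l+s+\eta_l\qquad(j\ne k). \tag{12}$$

Condition on block 1 and apply Lemma 2 to each other block. With probability at least $1-(15/16)^{K-1}\ge1-1/n$, some $j\ge2$ satisfies $(P-P_{(j)})(\ell_{\widehat f_1}-\ell_{f^*})\le4/m$. For this $j$, empirical optimality and (12) give

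$$R(\widehat f_j)-R(f^*)\le(P-P_{(j)})(\ell_{\widehat f_j}-\ell_{f^*})\le D_l+s+\eta_l+4/m .$$

For every $k\neq j$, they also give $R(\widehat f_k)-R(\widehat f_j)\le D_l+s+\eta_l$. The minimum and maximum of two functions have the same total risk as the two functions. Hence, on this event,

$$M_l-R(f^*)\le2(D_l+s+\eta_l)+4/m. \tag{13}$$

*(ii) Validation.* Every member of $\mathcal C_l$ lies between two block fits. For $g,g'\in\mathcal C_l$, the triangle inequality and (6) give

$$\|g-g'\|\le3\max_{j<k}\|\widehat f_j-\widehat f_k\|\le C\sqrt m\,(D_l+\epsilon).$$

There are at most $n^5$ candidates and at least $n/2$ validation observations. Also, $\log n/n\le1/m\le\epsilon$. Condition on the training data and compare each candidate with the risk minimizer in $\mathcal C_l$. Bernstein's inequality and a union bound show that, with probability at least $1-1/n$,

$$R(\widehat g_l)\le M_l-\Gamma_l+C(D_l+\epsilon).$$

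Regret never exceeds 1. Combining this display with (11) and (13), and accounting for the two failure events, gives a universal constant $C_1$ such that

$$\Psi_n(\tau_l)\le E[C_1D_l-\Gamma_l]_++C\epsilon\log^{3/2}n. \tag{14}$$

*(iii) Summation over levels.* Put $h=\sqrt\epsilon$, so that $h\ge2/n$. Replace each element of $\Lambda$ by its grid point. By (1), this changes each regret by at most $1/(2n)$. There are at most $2/h$ resulting levels, and they are at least $h/2$ apart.

Let $\mathcal I$ index those among them for which $\Gamma_l\le C_1D_l$. Form $N$ from the bands $(a_l,b_l)$, $l\in\mathcal I$. Then

$$\sum_{l\in\mathcal I}D_l=P\int_0^1v(X)N(X,z)\,dz\le\|v\|\,\|N\|.$$

Lemma 1 applies for each realization of the training data and gives

$$\|N\|^2\le\|N\|+Ch^{-1}(\log n)\|v\|\,\|N\|.$$

It follows that $\sum_{l\in\mathcal I}D_l\le\|v\|+Ch^{-1}(\log n)\|v\|^2$. Since $\Gamma_l\ge0$, (11) and (14) yield

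$$\sum_{\tau\in\Lambda}\Psi_n(\tau)\le C\sqrt\epsilon\log n+Ch^{-1}\epsilon\log^3n,$$

which proves (3). Apply (3) to $(t+h\mathbb Z)\cap(0,1)$ and integrate over $0<t<h$ to obtain (4).

Finally, suppose $\mathcal H$ lies in a space of dimension $d$. Expansion in an $L_2(P)$-orthonormal basis bounds the expectation in (A2) by $(\epsilon d/m)^{1/2}$. Thus $\epsilon=\min(1,d/m)$ is admissible, and $1/m\le C\log n/n$ completes the proof. □

### A.2. Proof of Theorem 2

Let $\epsilon_k$ be the value of $\epsilon$ at sample size $2^k$. It is of order $(k2^{-k})^\kappa$. By (4),

$$\sum_k2^{\kappa k}k^{-6}\int_0^1\Psi_{2^k}(\tau)\,d\tau<\infty .$$

Hence $2^{\kappa k}k^{-6}\Psi_{2^k}(\tau)\to0$ for almost every $\tau$. The first claim follows because $\Psi_n=\Psi_{2^k}$ for $2^k\le n<2^{k+1}$.

Each element of $\mathcal B_\gamma$ belongs to infinitely many of the sets $\{\tau:\Psi_{2^k}(\tau)>2^{-(k+1)\gamma}\}$. By (3), a maximal $\sqrt{\epsilon_k}$-separated subset of the $k$th set has at most $C2^{k\gamma}k^3\sqrt{\epsilon_k}$ points. That many intervals of length $2\sqrt{\epsilon_k}$ cover the set. For $t>2\gamma/\kappa-1$,

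$$\sum_k2^{k\gamma}k^3\epsilon_k^{(1+t)/2}<\infty.$$

The $t$-dimensional Hausdorff measure of $\mathcal B_\gamma$ is therefore zero. □

### A.3. Proof of Theorem 3

We use the standard testing method (Tsybakov 2009). If two sample laws have Kullback–Leibler divergence at most $1/2$, their total variation distance is at most $1/2$. Every test between them then has average error probability at least $1/4$. The divergence is bounded by $n$ times the $\chi^2$ divergence for one observation.

(a) We give a construction that also serves Theorem 5. Let $U$ be uniform on $[0,1]$, and let $\varphi$ take values in $[0,1]$ and vanish outside $[0,1)$. For $\omega\in\{-1,1\}^d$ and $0<h\le1/8$, put

$$g_\omega(u)=h\sum_{i=1}^d\omega_i\varphi(du-i+1).$$

Let $Y\in[0,1]$ have conditional distribution function $1/4+g_\omega(u)+z/2$ for $0\le z<1$. Its atoms at 0 and 1 have mass at least $1/8$. Changing one sign changes only these atoms, on one cell, and the sample divergence is at most $64nh^2/d$.

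For $\tau\in[3/8,5/8]$, the true quantile is $Q_\omega=2(\tau-1/4-g_\omega)\in[0,1]$. Truncating an estimate to $[0,1]$ cannot increase its risk. After truncation, (1) shows that its excess risk is $\|\widehat Q_\tau-Q_\omega\|^2/4$.

Changing one sign moves $Q_\omega$ by squared distance $16h^2d^{-1}\int\varphi^2$ on the corresponding cell. Suppose that $64nh^2/d\le1/2$ and that all $Q_\omega$ belong to $\mathcal F$. Testing each sign and summing over cells gives

$$2^{-d}\sum_\omega\Psi_n(\tau)\ge\frac{h^2}4\int\varphi^2,\qquad\tau\in[3/8,5/8]. \tag{15}$$

Take $\varphi=I_{[0,1)}$ and $h=(d/n)^{1/2}/16$, and integrate over $\tau$.

(b) Let $U$ be constant and $Y=(1+X^2)/2$, where

$$P(X=0)=1/2,\qquad P(X=\pm1)=1/4\pm\delta/2,\qquad\delta=\pm(6\sqrt n)^{-1}.$$

The two sample laws have divergence at most $16n\delta^2<1/2$. A member $\alpha_1+\alpha_2x$ of $\mathcal F$ has $|\alpha_2|\le1/2$. Up to a term not depending on the fit, its risk is

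$$\tfrac12\rho_\tau(1/2-\alpha_1)+\tfrac12\tau(1-\alpha_1)-\tau\delta\alpha_2 .$$

For $\tau\le1/2$, the first two terms are minimized at $\alpha_1=1/2$. The regret is thus at least $\tau|\delta|\{1/2-\alpha_2\operatorname{sign}(\delta)\}$.

The two expectations of $\widehat\alpha_2$ differ by at most the total variation distance. Hence the expected regret, averaged over the sign of $\delta$, is at least $\tau|\delta|/4$. Integration over $(0,1/2]$ gives $1/(192\sqrt n)$. □

### A.4. Proof of Theorem 4

Put $\beta=2\gamma-1$. Choose integers $A_k$ with $A_1\ge5$ and $A_{k+1}/A_k\to\infty$. Let them grow fast enough that $B_k=\lfloor\beta A_k\rfloor-2k$ satisfies $B_1\ge3$ and $B_{k+1}\ge A_k+3$. Set

$$h_k=2^{-A_k},\qquad s_k=2^{-B_k},\qquad n_k=2^{2A_k-8}.$$

Then $\sum_kh_k\le1/16$ and $\sum_{j>k}h_j\le h_k/4$. Also, $h_j$ is a multiple of $s_k$ whenever $j<k$.

The grid $G_k=s_k\mathbb Z\cap[1/4,3/4]$ has at most $1/s_k$ points. Hence some probability measure on $[1/4,3/4]$ gives mass at least $2^{-k}s_k$ to every point of $G_k$, for every $k$. Let $F_0$ be its right-continuous quantile function on $[0,1)$. For each $g\in G_k$, it equals $g$ on an interval of length at least $2^{-k}s_k$.

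For a sign sequence $\omega$, let $Y\in[0,1]$ have distribution function

$$F_\omega(z)=F_0(z)+\sum_k\omega_kh_k,\qquad0\le z<1.$$

Its endpoint atoms have mass at least $1/8$. At sample size $n_k$, changing $\omega_k$ gives divergence at most $64n_kh_k^2=1/4$.

Let $\mathcal J=\{4,5,\dots\}\setminus\bigcup_k(B_k,A_k+1]$. Let $\mu$ be the law of $1/2+\sum_{i\in\mathcal J}2^{-i}\eta_i$, where the $\eta_i$ are independent fair binary digits. The set $\mathcal J$ has lower density $\beta$. For each $t<\beta$, every interval of length $u$ therefore has $\mu$-measure $O(u^t)$. By the mass distribution principle (Falconer 2003, Chapter 4), every Borel set of positive $\mu$-measure has Hausdorff dimension at least $\beta$.

Fix $\tau$ in the support of $\mu$, an index $k$, and all signs other than $\omega_k$. There is $g'\in s_k\mathbb Z$ with $0\le\tau-g'\le h_k/2$. The point $g=g'-\sum_{j<k}\omega_jh_j$ belongs to $G_k$. On the interval where $F_0=g$,

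$$\omega_k\{F_\omega(z)-\tau\}\ge h_k/4 .$$

By (1), a prediction on the wrong side of the midpoint of this interval has regret at least $2^{-k}s_kh_k/8$. The testing bound shows that, for at least one value of $\omega_k$,

$$\Psi_{n_k}(\tau)\ge2^{-k}s_kh_k/32\ge2^kh_k^{2\gamma}/32 .$$

The last expression exceeds $n_k^{-\gamma}$ for $k\ge14$.

Now draw the signs independently and uniformly. For each such $\tau$ and each $k\ge14$, the event $\Psi_{n_k}(\tau)>n_k^{-\gamma}$ has probability at least $1/2$. By the reverse Fatou lemma, it occurs infinitely often with probability at least $1/2$. Fubini's theorem gives one sequence $\omega$ with $\mu(\mathcal B_\gamma)\ge1/2$. □

### A.5. Proof of Theorem 5

We verify (A2). If $p>m$, take $\epsilon=1$. Otherwise, divide $[0,1]$ into $M=\lceil(m/p)^{1/(2r+1)}\rceil$ equal intervals.

An element $\Delta$ of $\mathcal H=\mathcal V-\mathcal V$ has coefficients with $\sum_j\|\alpha_j^{(r)}\|_\infty\le2$. Taylor expansion at the left endpoint $u_-$ of each interval gives $\Delta=\Delta_1+\Delta_2$. Here $\Delta_1$ lies in a fixed space of dimension at most $prM$, and

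$$\Delta_2(\mathbf x,u)=\sum_{j=1}^px_j\int_0^1k(u,t)\alpha_j^{(r)}(t)\,dt,\qquad k(u,t)=\frac{(u-t)^{r-1}}{(r-1)!}I(u_-\le t\le u).$$

We have $|\Delta_2|\le2M^{-r}$ and $\int k(u,t)^2dt\le M^{1-2r}$.

If $\|\Delta\|^2\le\epsilon$, then $\|\Delta_1\|\le\sqrt\epsilon+2M^{-r}$. The contribution of $\Delta_1$ to (A2) is at most $(\sqrt\epsilon+2M^{-r})(prM/m)^{1/2}$. By the Cauchy–Schwarz inequality, that of $\Delta_2$ is at most

$$2E\max_j\Big\{\int_0^1\Big(\frac1m\sum_{i=1}^m\sigma_iX_{ij}k(U_i,t)\Big)^2dt\Big\}^{1/2}\le2(p/m)^{1/2}M^{1/2-r}.$$

Thus (A2) holds with $\epsilon=\min\{1,C_r(p/m)^{2r/(2r+1)}\}$. Theorems 1 and 2 give the upper bounds.

For the lower bound, use the construction in A.3(a), with $\mathbf X$ constant and a fixed nonzero smooth $\varphi$ supported in $(0,1)$. Take $d=\lceil n^{1/(2r+1)}\rceil$ and $h=c_rd^{-r}$. For small enough $c_r$, every $Q_\omega$ belongs to $\mathcal V$ and $64nh^2/d\le1/2$. Integrating (15) proves the claim. □

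### A.6. Proof of Theorem 6

Condition on the fitted candidates. Each $\mathcal F_l$ satisfies (A1), and it satisfies (A2) with $\epsilon=\min(1,p/m)$. Parts (i) and (ii) of A.1 concern one level at a time. They give (14) with a weight $v_l$ that now depends on $l$ and still satisfies (11).

Let $\mathcal I=\{l:\Gamma_l\le C_1D_l\}$, form $N$ from these bands, and put

$$\bar N=\|N\|/n,\qquad\bar D=\frac1n\sum_{l\in\mathcal I}D_l,\qquad V^2=\frac1n\sum_{l=1}^n\|v_l\|^2 .$$

Since $(b_l-a_l)^2\le b_l-a_l$, the Cauchy–Schwarz inequality gives $\bar D\le V\bar N^{1/2}$. Lemma 1 with $h=1/n$ gives

$$\bar N^2\le\bar N/n+C(\log n)V\bar N^{1/2}.$$

Hence either $\bar N\le2/n$ or $\bar N\le C(V\log n)^{2/3}$. In both cases,

$$\bar D\le CVn^{-1/2}+CV^{4/3}\log^{1/3}n.$$

Use $EV^2\le C\epsilon\log^2n$, Jensen's inequality and (14). The average expected positive regret is at most $C\epsilon^{2/3}\log^{5/3}n$, and $\epsilon\le Cp\log n/n$ completes the proof. □
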